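# Gradient-Free Adaptive Markov Chain Monte Carlo: Minimax Rates for Well-Conditioned Targets

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

A Markov chain Monte Carlo (MCMC) algorithm receives a density $\pi\propto e^{-U}$ on $\mathbb R^d$ through a routine that evaluates $U$, and estimates $\pi(f)$ by an average along a simulated path. An adaptive algorithm also uses these evaluations to learn a better transition kernel. The basic example is the adaptive Metropolis algorithm of Haario et al. (2001), which fits a Gaussian random walk proposal to the covariance of the target. Even when well tuned, the random walk needs a number of iterations of order $d$ to cross the target (Roberts et al., 1997). After $n$ evaluations its error is therefore of order

$$\sqrt{d/n}\,.\tag{1.1}$$

Atchadé, Fort, Moulines and Priouret (2011) survey much richer schemes, among them regional proposals, fitted mixtures, histogram proposals and the equi-energy sampler. They treat them in a single framework, in which a possibly infinite-dimensional parameter is learned from the chain itself (*internal* adaptation) or from auxiliary processes (*external* adaptation). Such a parameter can in principle converge to the target itself, and the factor $d$ in (1.1) then disappears. They point out that histograms are practical only in low dimension. This leaves open whether the obstacle lies in the histogram or in the problem. Can any form of learning, run for a feasible time, improve on (1.1)?

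We show that in the worst case it cannot, even for very regular targets. Call a target *well-conditioned* if $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$ and $|\nabla U(0)|\le\kappa\sqrt d$, for a fixed $\kappa>1$. Algorithms have unlimited memory and computing power, and pay only for their queries to $U$.

1. **Expectations.** For large $d$ and $Cd\log d\le n\le d^K$, the minimax error in estimating a coordinate of the mean of $\pi$ is of exact order $\sqrt{d/n}$, with constants depending on $\kappa$ and $K$. The random walk attains this order. The same holds in a neighbourhood of fixed radius around *every* well-conditioned target, and even if a query returns $U$ along an entire line.
2. **Normalizing constants.** In the same setting, for $d^2\le n\le d^K$, the minimax error for $\log\int e^{-U}$ is of exact order $d/\sqrt n$.
3. **Arbitrary budgets.** With point evaluations, for all $d\ge2$ and $n\ge Cd\log d$, the minimax error for a coordinate of the mean, over all well-conditioned targets, is $\sqrt{d/n}\;n^{-2/d}$ up to fixed powers of $\log n$. The second factor is the gain from nonparametric adaptation. It becomes small only when $n$ is exponential in $d$.

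In the polynomial range, accuracy $\epsilon$ thus costs $\Theta(d/\epsilon^2)$ queries for a mean and $\Theta(d^2/\epsilon^2)$ queries for a normalizing constant. These statements do not exclude large gains on targets with additional structure. They count a full gradient as $d$ queries, and they do not determine the dependence on $\kappa$.

Most of the theory of adaptive MCMC concerns validity and upper bounds; see Fort et al. (2011), Pillai and Smith (2013), Laitinen and Vihola (2024) and Hofstadler and Rudolf (2026). The lower bounds of Schmidler and Woodard (2011) and Brown and Rosenthal (2024) concern given families of kernels, and come from bottlenecks or slow drift. Pozza and Zanella (2025) bound the gain from multiple proposals.

Lower bounds valid for all algorithms are fewer. Mathé and Novak (2007) studied integration against an unnormalized density; for log-concave targets, their exponential lower bound concerns queries chosen in advance. Rademacher and Vempala (2008) proved that estimating the volume of a convex body to constant accuracy needs $\Omega(d^2/\log d)$ membership queries. Ge et al. (2020) proved that normalizing constants need $d^{1-o(1)}/\epsilon^{2-o(1)}$ queries, even when gradients are returned. Chewi et al. (2023) and OpenAI (2026) study the cost of a single sample with gradient queries. A lower bound for a single sample says little about adaptation, whose purpose is to pay a learning cost once and then sample cheaply. To our knowledge, the bounds $d/\epsilon^2$ and $d^2/\epsilon^2$ obtained here are new.

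The paper has the following plan. Section 1.2 defines the algorithms. The lower bounds are stated in Section 1.3 and the minimax rates in Section 1.4. Section 1.5 draws consequences for the mixing of learned kernels. Proofs and technical lemmas are in Sections 1.6 and 1.7.

## 1.2 Algorithms

### 1.2.1 A general framework

Write $Z_U=\int e^{-U}$ and $\pi_U=e^{-U}/Z_U$. We consider two kinds of access to $U$.

- A *point query* $x$ returns the real number $U(x)$.
- A *line query* $(x,v)$, with $|v|=1$, returns the whole function $t\mapsto U(x+tv)$.

An *algorithm with $n$ queries* first draws a random seed, independent of the target. Each query is a measurable function of the seed and of the previous answers. The output is a measurable function of the seed and of all $n$ answers. The rules may depend on $d$, on $n$, on the quantity to be estimated and on the class of possible targets. We impose no Markov property, no invariance and no diminishing adaptation.

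### 1.2.2 Internal and external adaptation

An internal adaptive Metropolis–Hastings algorithm makes one point query per iteration, however its proposal is computed from the past. This covers learned covariances, regional proposals and fitted mixtures. It also covers surrogates and neural proposals trained on the values already seen.

In an external algorithm, $n$ includes the queries of the auxiliary processes. Evaluating a tempered density costs one query, and returning to a stored state costs none. Reweighting and control variates computed from the answers are free.

One line query is enough for an exact single-coordinate Gibbs update, a hit-and-run step, a slice update along a line or a directional derivative. Line queries therefore also cover these samplers with adaptively chosen directions.

### 1.2.3 The random walk benchmark

For $\kappa\ge1$, let

$$\mathcal C_\kappa\overset{\rm def}=\big\{U\in C^2(\mathbb R^d):\ \kappa^{-1}I\preceq\nabla^2U\preceq\kappa I,\quad|\nabla U(0)|\le\kappa\sqrt d\big\}.$$

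This class models the situation in which a suitable location and linear preconditioner have already been found. Our benchmark is the Metropolis chain with proposal $\mathcal N(x,I/(\kappa d))$, started from $\mathcal N(0,I/(2\kappa))$. The following is a consequence of Andrieu et al. (2024).

**Proposition 1.2.1.** *There exist $c,C>0$, depending only on $\kappa$, such that for $d\ge2$ and $U\in\mathcal C_\kappa$:*

*(i) The benchmark has spectral gap at least $c/d$. For $\delta\le1/2$, its law is within $\delta$ of $\pi_U$ in total variation after $Cd\log(d/\delta)$ steps.*

*(ii) If it is run for $n\ge Cd\log d$ point queries and $f\in L^2(\pi_U)$, the average of $f$ over the second half of the run is within $C\{\operatorname{Var}_{\pi_U}(f)\,d/n\}^{1/2}$ of $\pi_U(f)$ with probability at least $2/3$.*

## 1.3 Lower bounds on the error

### 1.3.1 Notations

The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. Total variation distance is the supremum over events. The letters $c,C$ denote positive constants, independent of $d$ and $n$, which may change from line to line.

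Let $\mathcal U$ be a class of potentials and $\Psi:\mathcal U\to\mathbb R$. The *minimax error* is the infimum of those $\epsilon$ for which some algorithm with $n$ queries has an output $T$ satisfying

$$\mathbb P\big(|T-\Psi(U)|\le\epsilon\big)\ge2/3\qquad\text{for every }U\in\mathcal U.$$

We write it $\varepsilon_n^{\rm pt}(\mathcal U,\Psi)$ or $\varepsilon_n^{\rm line}(\mathcal U,\Psi)$ according to the kind of query. Clearly $\varepsilon_n^{\rm line}\le\varepsilon_n^{\rm pt}$. When $\Psi(U)=\pi_U(f)$, we write $f$ in place of $\Psi$. Finally, set

$$\ell\overset{\rm def}=1\vee\frac{\log n}{\log d},$$

which stays bounded when $n$ is polynomial in $d$.

### 1.3.2 Main result

We fix a reference target, which the algorithm may know exactly.

**A1** $U_0\in\mathcal C_\kappa$ for some $\kappa\ge1$, and $0<\eta\le1/(2\kappa)$.

Write $\pi_0=\pi_{U_0}$ and define the neighbourhood

$$\mathcal V(U_0,\eta)\overset{\rm def}=\Big\{U\in C^2:\ \sup_x|\nabla(U-U_0)|\le\eta\sqrt d,\quad\sup_x\|\nabla^2(U-U_0)\|\le\eta\Big\}.$$

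It is contained in $\mathcal C_{2\kappa}$. The integrand must be correlated with some regular function.

**A2** $f$ is measurable with at most polynomial growth, and $\operatorname{Var}_{\pi_0}(f)\le1$. There exist $s>0$ and $h\in C^2(\mathbb R^d)$ such that $|h|$, $|\nabla h|$ and $\|\nabla^2h\|$ are bounded by $1$ and $\operatorname{Cov}_{\pi_0}(f,h)\ge s$.

**Theorem 1.3.1.** *Assume A1 and A2. There exist $c>0$ and $d_0$, depending only on $(\kappa,\eta,s)$, such that for $d\ge d_0$ and $1\le n\le e^{\sqrt d}$,*

$$\varepsilon_n^{\rm line}\big(\mathcal V(U_0,\eta),f\big)\ \ge\ c\,\min\Big\{1,\ \ell^{-3}\sqrt{d/n}\Big\}.$$

**Theorem 1.3.2.** *Assume A1. There exist $c>0$ and $d_0$, depending only on $(\kappa,\eta)$, such that for $d\ge d_0$ and $1\le n\le e^{\sqrt d}$,*

$$\varepsilon_n^{\rm line}\big(\mathcal V(U_0,\eta),\log Z_U\big)\ \ge\ c\,\ell^{-3}\,\frac d{\sqrt n}.$$

The factor $\sqrt d$ in Theorem 1.3.1 arises as follows. We take two Gaussian random fields $A$ and $B$, with unit variance and correlation $\rho$, and consider the density

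$$\pi(x)\ \propto\ \pi_0(x)\,e^{\sigma A(x)}\big\{1+a\,h(x)\sin(\omega B(x))\big\}.\tag{1.2}$$

In high dimension $\sigma$ can be of order $\sqrt d$ while the Hessian of $\sigma A$ remains small. The target concentrates where $A$ is about $\sigma$, and there $B$ is shifted by $\rho\sigma$. So $\rho$ moves $\pi(f)$ by an amount of order $\rho\sqrt d$. On the other hand, $n$ adaptive queries reveal no more about $\rho$ than $O(\ell n)$ independent Gaussian pairs would. For bounded $\ell$, they leave an uncertainty of order $n^{-1/2}$ on $\rho$.

The proof combines this construction with three classical tools: the second moment method for spin glasses at high temperature (see Aizenman et al., 1987), Gaussian conditioning under adaptive linear information (see Traub et al., 1988), and the comparison of two priors (see Tsybakov, 2009).

### 1.3.3 Sufficient conditions for A2

If $f$ itself satisfies the bounds required of $h$ and is not constant, A2 holds with $s=\operatorname{Var}_{\pi_0}(f)$. Means and probabilities of central half-spaces are covered uniformly in the reference target.

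**Proposition 1.3.3.** *Assume A1. Let $\mu$ be the mean of $\pi_0$ and let $|v|=1$. The functions $\kappa^{-1/2}\langle v,x\rangle$ and $\mathbb 1\{\langle v,x-\mu\rangle>0\}$ satisfy A2, with $s$ depending only on $\kappa$.*

## 1.4 Minimax rates

For polynomial budgets, the lower bounds are sharp up to constants.

**Theorem 1.4.1.** *Let $\mathcal U$ be either $\mathcal V(U_0,\eta)$ under A1, or $\mathcal C_\kappa$ with $\kappa>1$. Let $K\ge2$, and let $f(x)=\langle v,x\rangle$ with $|v|=1$. There exist $c,C,d_0$, depending only on $(\kappa,K)$ and in the first case on $\eta$, such that the following hold for $d\ge d_0$ and for both kinds of query.*

*(i) If $Cd\log d\le n\le d^K$, then*
$$c\sqrt{d/n}\ \le\ \varepsilon_n(\mathcal U,f)\ \le\ C\sqrt{d/n},$$
*and the benchmark achieves the upper bound.*

*(ii) If $d^2\le n\le d^K$, then*
$$c\,d/\sqrt n\ \le\ \varepsilon_n(\mathcal U,\log Z_U)\ \le\ C\,d/\sqrt n.$$

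Some restriction on $n$ is needed, because the target can eventually be learned. The next result shows how much this brings. Its exponent $2/d$ goes back to Bakhvalov (1959). The point here is that the bounds are uniform in the dimension.

**Theorem 1.4.2.** *Let $\kappa>1$ and $f(x)=x_1$. There exist $c,C>0$, depending only on $\kappa$, such that for all $d\ge2$ and $n\ge Cd\log d$,*

$$c\,(\log n)^{-7}\ \le\ \frac{\varepsilon_n^{\rm pt}(\mathcal C_\kappa,f)}{\sqrt{d/n}\;n^{-2/d}}\ \le\ C\,(\log n)^2.$$

## 1.5 Mixing of learned kernels

A sampler that mixed much faster than the random walk would give an estimator contradicting Theorem 1.3.1. We record two forms of this observation. In both, $\kappa>1$ and $K\ge2$ are fixed, $d\ge d_0$, and the constants depend only on $(\kappa,K)$. The first says that the cost $d$ has to be paid again for each sample.

**Corollary 1.5.1.** *Let $C\le k\le d^K$. Suppose that, for every $U\in\mathcal C_\kappa$, an algorithm with $n$ line queries outputs $k$ points whose joint law is within $1/10$ of $\pi_U^{\otimes k}$ in total variation. Then $n\ge c\,kd$.*

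The second concerns an arbitrary family $\{P_\theta,\theta\in\Theta\}$ of $\pi_U$-reversible kernels, where $\Theta$ may be infinite-dimensional.

**Corollary 1.5.2.** *Suppose that a transition of $P_\theta$ can be simulated with $q\ge1$ line queries. Suppose that, for every $U\in\mathcal C_\kappa$, a learning phase with at most $d^K$ line queries returns $\theta$ such that $P_\theta$ has spectral gap at least $\gamma$ with probability at least $9/10$. Then $\gamma\le Cq/d$.*

The gap $c/d$ of the benchmark is therefore the best order per query that any such learning procedure can guarantee.

## 1.6 Proof of the main results

We use the following standard properties of $X\sim\pi_U$ for $U\in\mathcal C_\kappa$; see Bakry et al. (2014). The Poincaré inequality $\operatorname{Var}g(X)\le\kappa\,\mathbb E|\nabla g(X)|^2$ holds, and every $1$-Lipschitz $g$ satisfies

$$\mathbb P\big(|g(X)-\mathbb Eg(X)|>t\big)\le2e^{-t^2/(2\kappa)}.\tag{1.3}$$

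The Poincaré and Cramér–Rao inequalities give $\kappa^{-1}I\preceq\operatorname{Cov}X\preceq\kappa I$. The minimizer $x_\star$ of $U$ satisfies $|x_\star|\le\kappa^2\sqrt d$, and integration by parts gives $\mathbb E|X-x_\star|^2\le\kappa d$. Hence $\mathbb E|X|^2\le Cd$.

### 1.6.1 Proof of Section 1.2

**Proof of Proposition 1.2.1**

Suppose that $mI\preceq\nabla^2U\preceq LI$ and that the proposal is $\mathcal N(x,I/(Ld))$. Andrieu et al. (2024) prove, with absolute constants, that the spectral gap is at least $cm/(Ld)$. They also prove that from an initial law with $\chi^2$-divergence at most $\chi_0\ge16$, total variation distance $\delta$ is reached within

$$C\Big\{\log\chi_0+\frac{Ld}{m}\Big(\log\log\chi_0+\log\frac1\delta\Big)\Big\}$$

steps. For $U\in\mathcal C_\kappa$, Taylor's formula gives

$$\frac{|x|^2}{4\kappa}-\kappa^3d\ \le\ U(x)-U(0)\ \le\ \kappa|x|^2+\frac{\kappa d}2.$$

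The density of $\mathcal N(0,I/(2\kappa))$ with respect to $\pi_U$ is therefore at most $e^{Cd}$, and (i) follows.

For a stationary reversible chain with gap $\gamma$, an average of $f$ over $k$ steps has variance at most

$$2\operatorname{Var}(f)/(\gamma k).\tag{1.4}$$

By (i), the second half of the run can be coupled with a stationary run with probability $0.99$. Chebyshev's inequality gives (ii). □

### 1.6.2 Proof of Section 1.3

**The random fields**

Let $\mu$ be the mean of $\pi_0$ and $r^2=\pi_0(|x-\mu|^2)$, so that $r^2\ge d/\kappa$. Map $\mathbb R^d$ into the unit sphere of $\mathbb R^{d+1}$ by

$$u(x)=\frac{(2y,\ |y|^2-1)}{|y|^2+1},\qquad y=\frac{x-\mu}r.$$

Set

$$p=\lceil30\ell\rceil,\qquad N=(2p+1)n,\qquad\Delta=(nd^3)^{-1/2}.$$

For $d\ge3$ and $n\le e^{\sqrt d}$ we have $\ell\le\sqrt d$ and $30\le p\le31\sqrt d$.

Let $\Phi(x)=u(x)^{\otimes p}$. Let $\xi,\zeta$ be tensors in $(\mathbb R^{d+1})^{\otimes p}$ whose pairs of entries $(\xi_i,\zeta_i)$ are independent centred Gaussian pairs with unit variances and correlation $\rho$. Define

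$$A(x)=\langle\xi,\Phi(x)\rangle,\qquad B(x)=\langle\zeta,\Phi(x)\rangle.$$

Each field has covariance $\langle u(x),u(x')\rangle^p$, and the cross-covariance is $\rho$ times this function. By Lemma 1.7.2, on an event $\mathcal E$ of probability at least $0.99$, both $G=A$ and $G=B$ satisfy

$$\sup_x|\nabla G|\le C\sqrt{p\log p},\qquad\sup_x\|\nabla^2G\|\le Cp\sqrt{\frac{\log p}d},\tag{1.5}$$

where $C$ depends only on $\kappa$. With $c_0$ as in Lemma 1.7.1, take a constant $0<a\le\frac12\wedge\sqrt{c_0}$, to be chosen small below, and put

$$\sigma=\frac{a\sqrt d}{p\sqrt{\log p}},\qquad\omega=\frac1{\sqrt{p\log p}}.$$

Then $4\sigma^2\le c_0d$ and $\omega\le1$. On $\mathcal E$,

$$|\nabla(\sigma A)|\le Ca\sqrt d,\qquad\|\nabla^2(\sigma A)\|\le Ca.\tag{1.6}$$

For real $\beta,\lambda$, write $W_{\beta,\lambda}=\exp(\beta A-\beta^2/2+i\lambda B)$.

**Proof of Theorem 1.3.1**

Subtracting a constant, we may assume that $\pi_0(f)=0$. Let

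$$U=U_0-\sigma A-\log\{1+a\,h\sin(\omega B)\},$$

so that $\pi_U$ is the density (1.2). We compare the two priors given by $\rho=\pm\rho_0$, where

$$\rho_0=\frac1{20\sqrt N}\wedge\frac1{\omega\sigma}.$$

*The potential lies in the neighbourhood.* On $\mathcal E$, (1.5) gives $|\nabla\sin(\omega B)|\le C$ and

$$\|\nabla^2\sin(\omega B)\|\le\omega^2|\nabla B|^2+\omega\|\nabla^2B\|\le C+C\sqrt{p/d}\le C.$$

By A2 and $a\le1/2$, the gradient and the Hessian of $\log\{1+ah\sin(\omega B)\}$ are bounded by $Ca$. Together with (1.6), this shows that $U\in\mathcal V(U_0,\eta)$ on $\mathcal E$, provided $a=a(\kappa,\eta)$ is small enough.

*The two priors give different expectations.* For real $\varphi\in L^2(\pi_0)$, set

$$I(\varphi)=\pi_0(\varphi W_{\sigma,0})+a\operatorname{Im}\pi_0(\varphi hW_{\sigma,\omega}).$$

Then $\pi_U(f)=I(f)/I(1)$ and $I(1)>0$. By Lemma 1.7.3, under $\rho=\pm\rho_0$,

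$$\mathbb E\,I(\varphi)=\pi_0(\varphi)\pm t\,\pi_0(\varphi h),\qquad\operatorname{Var}I(\varphi)\le C\Delta^2\pi_0(\varphi^2),\tag{1.7}$$

where $t=ae^{-\omega^2/2}\sin(\omega\sigma\rho_0)\le1/2$. Since $\omega\sigma\rho_0\le1$,

$$t\ \ge\ \frac a2\,\omega\sigma\rho_0\ \ge\ c\min\Big\{1,\frac{\sqrt{d/n}}{p^2\log p}\Big\}\ \ge\ c\min\big\{1,\ell^{-3}\sqrt{d/n}\big\}.\tag{1.8}$$

As $\ell\le\sqrt d$, this gives $t\ge c/(d\sqrt n)$, and hence $\Delta/t\le Cd^{-1/2}$.

We have $\pi_0(fh)\ge s$ and $\pi_0(f^2)\le1$. By (1.7) and Chebyshev's inequality, for $d$ large the inequalities $\pm I(f)>ts/2$ and $I(1)\le2$ hold together with probability at least $0.98$. Thus, under $\rho=\pm\rho_0$,

$$\mathbb P\big(U\in\mathcal V(U_0,\eta),\ \pm\pi_U(f)>ts/4\big)\ge0.97.$$

*No algorithm separates the two priors.* The Kullback–Leibler divergence between standard Gaussian pairs with correlations $\rho_0$ and $-\rho_0$ is $2\rho_0^2/(1-\rho_0^2)\le3\rho_0^2$. By Lemma 1.7.4 and Pinsker's inequality, the two laws of the output of any algorithm with $n$ line queries differ in total variation by at most

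$$\sqrt{3N\rho_0^2/2}\le1/10.$$

Lemma 1.7.5 gives $\varepsilon_n^{\rm line}\ge ts/4$, and (1.8) concludes the proof. □

**Proof of Theorem 1.3.2**

Let $\delta=1/(20\sqrt N)$ and $\beta_\pm=\sigma\sqrt{(1\pm\delta)/2}$. Consider $U_\pm=U_0-\beta_\pm A$. By (1.6), these potentials lie in $\mathcal V(U_0,\eta)$ on $\mathcal E$ when $a$ is small. Moreover,

$$\log Z_{U_\pm}=\log Z_{U_0}+\frac{\sigma^2}4\pm\frac{\sigma^2\delta}4+\log\pi_0(W_{\beta_\pm,0}).$$

By Lemma 1.7.3, for $d$ large the last term has absolute value at most $C\Delta$ with probability $0.99$. On the other hand,

$$\sigma^2\delta\ \ge\ \frac{c\,d}{p^{5/2}(\log p)\sqrt n}\ \ge\ c\,\ell^{-3}\frac d{\sqrt n}\ \ge\ c\,d\,\Delta.$$

For $d$ large, the separation required in Lemma 1.7.5 therefore holds with $\epsilon=\sigma^2\delta/8$.

Put $\tau=\beta_+^2/\beta_-^2$. The divergence from $\mathcal N(0,\beta_+^2)$ to $\mathcal N(0,\beta_-^2)$ is

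$$\tfrac12(\tau-1-\log\tau)\le\tfrac14(\tau-1)^2\le3\delta^2.$$

Apply Lemma 1.7.4 to the scalar fields $\beta_\pm A$, then Pinsker's inequality and Lemma 1.7.5. □

**Proof of Proposition 1.3.3**

For $X\sim\pi_0$, the variable $Y=\langle v,X-\mu\rangle$ is centred and log-concave, with variance in $[\kappa^{-1},\kappa]$. Its density is at most $\sqrt\kappa$, and each of the events $\{Y>0\}$ and $\{Y<0\}$ has probability at least $1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). With $b=1/(6\sqrt\kappa)$, each of $\{Y>b\}$ and $\{Y<-b\}$ thus has probability at least $1/5$.

Both integrands have variance at most $1$ and are of the form $g(Y)$ with $g$ nondecreasing. Take $h(x)=\tanh\langle v,x-\mu\rangle$. If $Y'$ is an independent copy of $Y$, then

$$\operatorname{Cov}_{\pi_0}(f,h)=\tfrac12\mathbb E\big[(g(Y)-g(Y'))(\tanh Y-\tanh Y')\big]\ge\tfrac2{25}\{g(b)-g(-b)\}\tanh b.\qquad\square$$

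### 1.6.3 Proof of Section 1.4

**Proof of Theorem 1.4.1**

If $\kappa>1$, the class $\mathcal C_\kappa$ contains $\mathcal V(|x|^2/2,\eta)$ with $\eta=\frac12\wedge(1-\kappa^{-1})$. For $d$ large, $n\le d^K$ implies $n\le e^{\sqrt d}$ and $\ell\le K$. The lower bounds thus follow from Theorems 1.3.1 and 1.3.2 and Proposition 1.3.3. Since $\mathcal V(U_0,\eta)\subset\mathcal C_{2\kappa}$, it is enough to prove the upper bounds on each $\mathcal C_\kappa$, with point queries. For (i), this is Proposition 1.2.1.

For (ii) we use thermodynamic integration. Let $D=U-|x|^2/2$ and $U^{(\beta)}=|x|^2/2+\beta D$, which belongs to $\mathcal C_\kappa$ for $\beta\in[0,1]$. With $g(\beta)=\pi_{U^{(\beta)}}(D)$,

$$\log Z_U=\log Z_{U^{(0)}}-\int_0^1g(\beta)\,d\beta,\qquad|g'(\beta)|=\operatorname{Var}_{\pi_{U^{(\beta)}}}(D)\le Cd.$$

The last bound follows from the Poincaré inequality and $|\nabla D(x)|\le C(\sqrt d+|x|)$.

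Let $J=\lceil n^{1/3}\rceil$, and draw $\beta_j$ uniformly in $[(j-1)/J,j/J]$, independently for $j\le J$. Then $J^{-1}\sum_jg(\beta_j)$ is unbiased for the integral and has variance at most $Cd^2/J^3\le Cd^2/n$.

Estimate each $g(\beta_j)$ from the second half of an independent benchmark run with $\lfloor n/J\rfloor$ queries. Since $n\ge d^2$, we have $n/J\ge Cd\log(dJ)$ for $d$ large. By Proposition 1.2.1, all these half runs can be coupled simultaneously with stationary runs, with probability $0.99$. For stationary runs the estimates are conditionally unbiased, and by (1.4) their average has conditional variance at most $Cd^2/n$. Chebyshev's inequality concludes the proof. □

**Proof of Theorem 1.4.2**

*Lower bound.* If $d\ge d_0$ and $n\le e^{\sqrt d}$, apply Theorem 1.3.1 as above, with $\ell\le C\log n$. In the remaining cases $d\le C(\log n)^2$, so it is enough to prove

$$\varepsilon_n^{\rm pt}(\mathcal C_\kappa,f)\ge c\,d^{-3}n^{-1/2-2/d}.\tag{1.9}$$

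We follow Bakhvalov's argument, keeping track of $d$. Let $\psi:\mathbb R\to[0,1]$ be smooth and $1$-periodic. Choose it to vanish near $\mathbb Z$ and to equal $1$ at distance at least $1/(8d)$ from $\mathbb Z$, with $|\psi'|\le Cd$ and $|\psi''|\le Cd^2$. For a small constant $c_1\le1$, put

$$w=(c_1/n)^{1/d},\qquad\chi(x)=\tanh(x_1)\prod_{i=1}^d\psi(x_i/w).$$

The gradient and the Hessian of $\chi$ are bounded by $Cd^3/w^2$.

Give the cubes $Q_j=w(j+[0,1)^d)$, $j\in\mathbb Z^d$, independent signs $b_j$ with common mean $\pm\delta$, where $\delta=1/(20\sqrt n)$. On $Q_j$, set

$$U(x)=|x|^2/2-\log\{1+\alpha b_j\chi(x)\},\qquad\alpha=c\,w^2/d^3.$$

This function is smooth, since $\chi$ vanishes near the faces of the cubes. For small $c$ it belongs to $\mathcal C_\kappa$, and $\alpha\le1/2$.

Let $\nu$ be the standard Gaussian law and $m_j=\int_{Q_j}x_1\chi\,d\nu\ge0$. Then $\pi_U(f)$ equals $\alpha\sum_jb_jm_j$ divided by a number in $[1/2,3/2]$. Under $\nu$, the density of $x_i/w$ modulo $1$ is at most $2$, so $\psi(x_i/w)=1$ with probability at least $1-1/(2d)$. The product in $\chi$ thus equals $1$ with probability at least $1/2$, which gives $\sum_jm_j\ge c$ for an absolute constant $c$. The Cauchy–Schwarz inequality gives

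$$\sum_jm_j^2\le\max_j\nu(Q_j)\le w^d=c_1/n.$$

For $c_1$ small, Chebyshev's inequality yields $\pm\pi_U(f)>c\alpha\delta$ with probability $0.99$.

A point query reveals at most one new sign, and the divergence between the two laws of a sign is at most $3\delta^2$. By Pinsker's inequality, the two laws of the output differ by at most $1/10$. Lemma 1.7.5 gives (1.9).

*Upper bound.* Let $C_1$ be a large constant. If $n^{2/d}\le C_1(\log n)^2$, the benchmark already achieves the bound. Otherwise $d<\log n$. By (1.3), we may then choose $L=C\sqrt{\log n}$ so that the cube $Q=[-L,L]^d$ satisfies $\pi_U(Q^c)\le n^{-8}$ for all $U\in\mathcal C_\kappa$. Conditioning on $Q$ changes $\pi_U(f)$ by at most $Cn^{-4}$.

Query $U$ on a regular grid of $Q$ with $\lfloor(n/2)^{1/d}\rfloor$ points per axis. The mesh is at most $CLn^{-1/d}$. Adding the one-dimensional interpolation errors, the multilinear interpolant $\widehat U$ satisfies

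$$\sup_Q|U-\widehat U|\le\delta'\overset{\rm def}=Cd\,(\log n)\,n^{-2/d},$$

and $\delta'\le1$ when $C_1$ is large. Let $\widehat\pi\propto e^{-\widehat U}\mathbb 1_Q$, $\varrho=e^{\widehat U-U}$ and $\bar f=f-\widehat\pi(f)$. Then

$$\pi_U(f\mid Q)=\widehat\pi(f)+\frac{\widehat\pi\big((\varrho-1)\bar f\big)}{\widehat\pi(\varrho)}.$$

The first term requires no further query. Estimate the numerator and the denominator by averages over $\lfloor n/2\rfloor$ independent draws from $\widehat\pi$. We have $|\varrho-1|\le2\delta'$, and $\widehat\pi(\bar f^2)\le C$ because $\widehat\pi\le C\pi_U$. Both averages thus have standard deviation at most $C\delta'/\sqrt n$. The true numerator is bounded by $C$, and both the true and the estimated denominators are at least $1/e$. With probability $2/3$, the total error is therefore at most

$$C\delta'/\sqrt n+Cn^{-4}\le C(\log n)^2\sqrt{d/n}\;n^{-2/d}.\qquad\square$$

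### 1.6.4 Proof of Section 1.5

**Proof of Corollary 1.5.1**

We may assume that $n\le kd$, so that $\ell\le K+1$. The average of the first coordinates of the $k$ points estimates $\pi_U(x_1)$ within $C/\sqrt k$ with probability at least $2/3$. Theorem 1.3.1, applied around the standard Gaussian, gives $C/\sqrt k\ge c\min\{1,\sqrt{d/n}\}$. When $k$ exceeds a large constant, this forces $n\ge ckd$. □

**Proof of Corollary 1.5.2**

We may assume that $q\le d$, since $\gamma\le2$. After the learning phase, use an independent benchmark run to obtain a point whose law is within $0.01$ of $\pi_U$. From this point, run $P_\theta$ for $k=\lceil d^K/q\rceil$ steps and average the first coordinate. For $d$ large, at most $4d^K$ queries are used. By (1.4), the error is at most $C/\sqrt{\gamma k}$ with probability at least $2/3$. Theorem 1.4.1, with $K+1$ in place of $K$, gives $Cq/(\gamma d^K)\ge cd/d^K$. □

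## 1.7 Technical lemmas

We keep the notation of Section 1.6.2.

**Lemma 1.7.1.** *(i) The map $u$ sends every line injectively into a circle. For $|v|=1$, we have $|\partial_vu|\le2/r$ and $|\partial_v^2u|\le4/r^2$.*

*(ii) Let $X,X'$ be independent with law $\pi_0$, and let $R=\langle u(X),u(X')\rangle$. There exists $c_0=c_0(\kappa)>0$ such that $\mathbb E\exp(c_0dR^2)\le2$.*

*Proof.* (i) With $z=(y,-1)$, we have $u=(0,1)+2z/|z|^2$. As $x$ runs along a line, $z$ runs at speed $1/r$ along a line on which $|z|\ge1$. Identify the plane through this line and the origin with $\mathbb C$. The inversion $z/|z|^2$ becomes $1/\bar z$. It maps the line injectively into a circle, and its first two derivatives at unit speed have moduli $|z|^{-2}$ and $2|z|^{-3}$.

(ii) A direct computation gives

$$|u-(y,0)|=\frac{\big||y|^2-1\big|}{\sqrt{1+|y|^2}}.$$

Under $\pi_0$ we have $\mathbb Ey=0$ and $\mathbb E|y|^2=1$. The Poincaré inequality gives $\operatorname{Var}|y|^2\le4\kappa/r^2\le4\kappa^2/d$. Hence $|\mathbb Eu(X)|\le2\kappa/\sqrt d$.

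Given $X'$, the variable $R$ is a $(2/r)$-Lipschitz function of $X$ whose mean has absolute value at most $2\kappa/\sqrt d$. By (1.3),

$$\mathbb P\big(\sqrt d\,|R|>2\kappa+t\big)\le2e^{-t^2/(8\kappa^2)},$$

and (ii) follows. □

**Lemma 1.7.2.** *With probability at least $0.99$, both $A$ and $B$ satisfy (1.5).*

*Proof.* It is enough to treat $A$ with probability $0.995$. Let $H(z)=\langle\xi,z^{\otimes p}\rangle$. For an orthonormal pair $(z,v)$ in $\mathbb R^{d+1}$ and $k=0,1,2$, let $H_k(z,v)$ be the $k$-th derivative at $0$ of $t\mapsto H(z\cos t+v\sin t)$. This process has covariance $\cos^p(t-t')$. So $H_0,H_1,H_2$ are centred Gaussian variables with variances $1$, $p$ and $3p^2-2p$. Put $M_k=\sup|H_k|$.

By the theorem of Banach (1938), the norm of a symmetric multilinear form on a Euclidean space equals the supremum of its modulus on the diagonal of the unit sphere. Consequently $\|D^jH\|\le p^jM_0$ on the unit ball. Since

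$$H_0=H(z),\qquad H_1=DH(z)[v],\qquad H_2=D^2H(z)[v,v]-pH(z),$$

each $H_k$ is $4p^3M_0$-Lipschitz for the distance $|z-z'|\vee|v-v'|$.

The orthonormal pairs admit a net of mesh $1/(8p^3)$ with at most $(1+16p^3)^{2d+2}$ points. A Gaussian union bound on this net shows that, with probability $0.995$,

$$M_k\le Cp^{k/2}\sqrt{d\log p}+M_0/2,\qquad k=0,1,2.$$

Taking $k=0$ first, we obtain $M_k\le Cp^{k/2}\sqrt{d\log p}$ for all three values of $k$.

Now $M_1$ and $M_2$ bound the Riemannian gradient and Hessian of $H$ on the sphere. The chain rule and Lemma 1.7.1(i) give $|\nabla A|\le2M_1/r$ and $\|\nabla^2A\|\le4(M_2+M_1)/r^2$. Since $r^2\ge d/\kappa$, this is (1.5). □

**Lemma 1.7.3.** *Let $0\le\beta\le\sigma$, $|\lambda|\le1$, and let $\varphi\in L^2(\pi_0)$ be real. Then*

$$\mathbb E\,\pi_0(\varphi W_{\beta,\lambda})=\pi_0(\varphi)\,e^{-\lambda^2/2+i\lambda\beta\rho}.$$

*For $d\ge d_0(\kappa)$,*

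$$\mathbb E\big|\pi_0(\varphi W_{\beta,\lambda})-\mathbb E\,\pi_0(\varphi W_{\beta,\lambda})\big|^2\le C\Delta^2\,\pi_0(\varphi^2).$$

*Proof.* Write $W=W_{\beta,\lambda}$ and $b=\beta^2+\lambda^2$. The Gaussian moment formula gives $\mathbb EW(x)=e^{-\lambda^2/2+i\lambda\beta\rho}$ for every $x$, which proves the first claim. The terms in $\rho$ cancel in

$$\mathbb E\big[(\beta A(x)+i\lambda B(x))(\beta A(x')-i\lambda B(x'))\big]=b\,\langle u(x),u(x')\rangle^p.$$

Therefore

$$\mathbb E\big[W(x)\overline{W(x')}\big]-|\mathbb EW|^2=e^{-\lambda^2}\big(e^{b\langle u(x),u(x')\rangle^p}-1\big).$$

By the Cauchy–Schwarz inequality under $\pi_0\otimes\pi_0$, the variance is at most $\pi_0(\varphi^2)\{\mathbb E(e^{bR^p}-1)^2\}^{1/2}$. Since $|R|\le1$, we have $|e^{bR^p}-1|\le b|R|^pe^{bR^2}$. Hence

$$\{\mathbb E(e^{bR^p}-1)^2\}^{1/2}\le b\,(\mathbb ER^{4p})^{1/4}\,(\mathbb Ee^{4bR^2})^{1/4}.$$

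As $4b\le c_0d+4$, Lemma 1.7.1(ii) gives $\mathbb Ee^{4bR^2}\le2e^4$. The same lemma gives

$$\mathbb ER^{4p}\le\frac{2\,(2p)!}{(c_0d)^{2p}}\le2\Big(\frac{2p}{c_0d}\Big)^{2p}.$$

Since $p\le31\sqrt d$, we have $2p/(c_0d)\le d^{-1/3}$ for $d$ large. The variance is thus at most $\pi_0(\varphi^2)$ times

$$Cd^{1-p/6}\le Cd^{1-5\ell}\le\frac C{nd^3},$$

where the last step uses $d^{-\ell}\le1/n$ and $\ell\ge1$. □

**Lemma 1.7.4.** *Let $G(x)=\sum_ig_i\Phi_i(x)$, where the $g_i$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^k$. Let $U(x)=F(x,G(x))$ for a continuous function $F$ not depending on $\Sigma$. The output of an algorithm with $n$ line queries has the law of a function of its seed and of $N=(2p+1)n$ independent $\mathcal N(0,\Sigma)$ vectors. This function does not depend on $\Sigma$.*

*Proof.* By Lemma 1.7.1(i), along a line $u=w_0+w_1\cos\phi+w_2\sin\phi$ for fixed vectors $w_0,w_1,w_2$, and distinct points have distinct angles $\phi$. On that line, $G$ is a trigonometric polynomial of degree at most $p$ in $\phi$. It is therefore determined by its values at any $2p+1$ points of the line. So the algorithm can be simulated from $N$ adaptively chosen values $G(x_1),\dots,G(x_N)$.

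For a tensor $z$, write $g(z)=\sum_ig_iz_i$. Let $E_j$ be the span of $\Phi(x_1),\dots,\Phi(x_j)$. We claim that, given the seed and the first $j$ values, $g$ is known on $E_j$ and its values on an orthonormal basis of $E_j^\perp$ are independent $\mathcal N(0,\Sigma)$ vectors.

This holds for $j=0$. Suppose it holds for $j$, and note that $x_{j+1}$ is determined by the conditioning. If $\Phi(x_{j+1})\in E_j$, the next value is already known. Otherwise, let $z_{j+1}$ be the normalized projection of $\Phi(x_{j+1})$ on $E_j^\perp$. Observing $G(x_{j+1})$ is then equivalent to observing $g(z_{j+1})$. By rotation invariance,, this vector has conditional law $\mathcal N(0,\Sigma)$ and is conditionally independent of the restriction of $g$ to $E_{j+1}^\perp$. This proves the claim.

Each step thus uses at most one fresh $\mathcal N(0,\Sigma)$ vector, and the reconstruction of the answers from these vectors involves only $\Phi$ and $F$. □

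**Lemma 1.7.5.** *Let $U_+,U_-$ be random potentials, independent of the seed. Suppose that for some $\psi_0\in\mathbb R$ and $\epsilon>0$,*

$$\mathbb P\big(U_\pm\in\mathcal U,\ \pm(\Psi(U_\pm)-\psi_0)>\epsilon\big)\ge0.95.$$

*Suppose also that, for every algorithm with $n$ queries, the laws of the output under $U_+$ and $U_-$ differ by at most $1/10$ in total variation. Then $\varepsilon_n(\mathcal U,\Psi)\ge\epsilon$.*

*Proof.* Suppose that an algorithm achieves error $\epsilon$ with probability $2/3$ throughout $\mathcal U$. Under $U_+$, its output exceeds $\psi_0$ with probability at least $0.95\times2/3>0.63$. Under $U_-$, it does so with probability less than $0.37$. This contradicts the total variation bound. □
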